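# Polylogarithmic-size KRnets for near-singular solutions of Keller–Segel chemotaxis systems with finitely many aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeepLagrangian method of Feng, Ng and Zhang represents a solution of the parabolic–elliptic Keller–Segel (KS) system by time-dependent KRnets, one for each time interval. It rests on the expectation that such flows adapt to concentration. We prove a quantitative form of this expectation for bounded, exponentially decaying data of any mass and for steady, bounded, uniformly analytic advection. Take any two-dimensional solution that blows up in finite time. From a fixed positive time up to any time before blow-up, there exist KRnets whose total loss and whose $L^1$ and $L^\infty$ errors are at most $\varepsilon$, and each has size polylogarithmic in $1/\varepsilon$ and in the peak density. The lengths of the time intervals are inversely proportional to the largest density reached so far. The same holds in three dimensions when the number of aggregates is bounded at every scale. If in addition the blow-up is of type I, the total size of all the networks is polylogarithmic. We also prove a planar lower bound, based on the fact that neither diffusion nor chemotaxis contributes to the mean winding of pairs of particles. For certain swirling flows, the total depth of accurate networks must grow linearly in time at any width, so that networks of bounded depth require time marching. The results concern what the networks can represent, not how they are trained.

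**Key words.** Keller–Segel system; blow-up; Lagrangian loss; KRnet; approximation rates; adaptive time marching.

## 1. Introduction

Cells that emit a chemical and move up its gradient tend to gather into dense clusters. The Keller–Segel (KS) system [13] is the standard model of this process. With unit motility and sensitivity, an instantaneous signal and an ambient flow $\mathbf v$, it reads

$$\partial_t\rho+\nabla\cdot(\rho\mathbf v)=\nabla\cdot(\nabla\rho-\rho\nabla c),\qquad c=-\mathcal K*\rho,\qquad x\in\mathbb R^d. \tag{1.1}$$

Here $\mathcal K(x)=\frac1{2\pi}\log|x|$ for $d=2$ and $\mathcal K(x)=-\frac1{4\pi|x|}$ for $d=3$. Solutions can blow up in finite time, and a peak of height $H$ has a natural width $H^{-1/2}$.

Mesh-based schemes for (1.1) come with convergence theorems and a posteriori estimates [8, 10]. However, a uniform mesh that resolves such a peak has of order $H^{d/2}$ cells. Feng, Ng and Zhang [7] proposed the mesh-free DeepLagrangian method. It transports a Gaussian by a time-dependent KRnet [26], which is a stack of affine coupling layers, and penalizes the mismatch between the velocity of the network and the KS velocity. They report good results for strongly concentrated solutions when separate networks are used on several time intervals, and they name the adaptive choice of these intervals as an open direction. Their analysis concerns the passage from small loss to small error. It leaves a prior question open: can the loss be small, and how large must the network become as the solution concentrates?

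Existing approximation theory does not answer this question. Affine coupling flows are universal in several senses [6, 11, 14, 15], but these results concern a fixed target and do not control the score and the velocity, both of which enter the loss. Exponential rates are known for triangular transports between positive analytic densities [27], and for ordinary networks near fixed singularities [17]. For Lagrangian losses, Shen and Wang [23] assume that the exact velocity can be approximated in $W^{2,\infty}$, and the error analysis of Li and Liu [16] does not cover the singular KS force. We know of no bound that follows a concentrating solution.

This paper makes three contributions, under the assumptions (2.1) on the data.

- We bound the size of the networks (Theorem 4.12). Suppose that the solution blows up at time $T^*$, and let $0<\tau<T<T^*$ with $\tau$ fixed. If $d=3$, suppose also that it has finitely many aggregates (Definition 2.1). If $d=2$, nothing is assumed about symmetry, profile or rate. Then loss and error at most $\varepsilon$ on $[\tau,T]$ are attained by networks with $O(\log^k(2H/\varepsilon))$ parameters each, where $H$ is the peak density up to time $T$ and $k$ is an absolute constant.
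- We give an adaptive time-marching rule, $\Delta t\propto1/H(t)$, for which this bound holds. For type I blow-up with finitely many aggregates, the total size is then polylogarithmic in $1/(T^*-T)$ and $1/\varepsilon$ (Corollary 4.13).
- For $d=2$ we prove a lower bound on the loss that holds at every width (Theorem 5.1). For a stationary solution in a swirling flow, it shows that our bound on the total size is optimal in $T$ up to logarithmic factors (Corollary 5.2).

The proof of the upper bound factors a transport from the Gaussian to the solution into polylogarithmically many local maps, each regular at its own scale. Each local map is then reproduced to exponential accuracy by coupling layers whose effects cancel exactly outside a small cube. The bracket identities used for this come from Andersén–Lempert theory [2, 12], and the iteration resembles the Solovay–Kitaev algorithm [5]. Other borrowed tools are credited where they appear. We do not use the error estimate of [7].

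Section 2 sets up the Lagrangian framework, and Section 3 describes the networks and the marching rule. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Lagrangian framework

Let $d\in\{2,3\}$. We assume that $\mathbf v$ is independent of time and that

$$0\le\rho^0\in L^\infty,\qquad 0<\int e^{|x|}\rho^0\,dx<\infty,\qquad \|D^m\mathbf v\|_\infty\le V^{m+1}m!\quad(m\ge0). \tag{2.1}$$

All four test problems of [7] satisfy (2.1). By the standard local theory, (1.1) has a unique mild solution in $L^1\cap L^\infty$ on a maximal interval $[0,T^*)$. It is smooth and positive for $t>0$, conserves its mass $M$, and is unbounded if $T^*<\infty$. We write $b=\mathbf v+\nabla c$ and $\bar\rho=\rho/M$. Then

$$\partial_t\bar\rho+\nabla\cdot(\bar\rho\,\mathcal A[\bar\rho])=0,\qquad \mathcal A[p]:=\mathbf v-\nabla\log p-M\nabla\mathcal K*p. \tag{2.2}$$

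We also write $\|\cdot\|_*=\|\cdot\|_1+\|\cdot\|_\infty$, so that $\|\nabla\mathcal K*f\|_\infty\le C\|f\|_*$.

**Definition 2.1.** The solution has *finitely many aggregates* if there is $J\ge1$ such that, for all $0<t<T^*$ and $0<r\le1/J$, the set

$$E(t,r)=\{x:\ \rho(x,t')>r^{-2}\text{ for some positive }t'\in[t-r^2,t]\} \tag{2.3}$$

can be covered by $J$ balls of radius $r$.

The aggregates may move, merge and have different widths. Every planar solution has this property (Lemma 4.4). For $d=3$ it holds whenever $\rho\le C(1+\sum_i|x-x_i|^{-2})$ for finitely many points $x_i$. Souplet and Winkler [24] proved such a bound for radially nonincreasing blow-up solutions with $\mathbf v=0$. The collapsing shells of [4] are not covered.

Definition 2.1 gives $|\{\rho(t)>h\}|\le Ch^{-d/2}$ for $h\ge J^2$. Integrating over $h$ when $d=3$, and using only the mass when $d=2$, we obtain

$$\int_{B_r(x)}\rho\le Cr^{d-2}\quad(r>0),\qquad \int\rho^{d-1}\le C(1+\|\rho\|_\infty)^{(d-2)/2}. \tag{2.4}$$

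Summing over dyadic annuli then shows that

$$|\nabla c(x,t)|\le C\Big(r^{-1}+r\sup_{B_r(x)}\rho(\cdot,t)\Big). \tag{2.5}$$

## 3. Methodology

### 3.1. Time-dependent KRnet and Lagrangian loss

Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$ and fix $\alpha\in(0,1)$. As in [7], a layer that updates $y$ has the form

$$(x',y)\mapsto\big(x',\ y\,(1+\alpha\tanh\mathbf s(x',t))+e^{\beta}\tanh\mathbf t(x',t)\big). \tag{3.1}$$

A layer that updates $x'$ has the same form in each component, with $\mathbf s,\mathbf t$ depending on $(y,t)$. The conditioners $\mathbf s,\mathbf t$ are fully connected networks with two hidden layers and the Swish activation $\operatorname{sw}(z)=z/(1+e^{-z})$.

In this paper a *KRnet* $\Psi_\theta(\cdot,t)$ of depth $L$ is a composition of $L$ such layers, and its *size* is its number of parameters. The two types can be made to alternate by inserting identity layers. No other component of the architecture in [26] is used.

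Let $\gamma$ be the standard Gaussian density and let $\Phi_\theta=\Psi_\theta^{-1}$. The particles $\Phi_\theta(z,t)$ with $z\sim\gamma$ have density and velocity

$$\bar\rho_\theta=\gamma(\Psi_\theta)\det\nabla\Psi_\theta,\qquad v_\theta=-(\nabla\Psi_\theta)^{-1}\partial_t\Psi_\theta. \tag{3.2}$$

The Lagrangian loss on an interval $I$, with exact integrals and the unsmoothed kernel, is

$$\mathcal L(\theta;I)=\int_I\int\big|v_\theta-\mathcal A[\bar\rho_\theta]\big|^2\bar\rho_\theta\,dx\,dt. \tag{3.3}$$

We use (3.2) and (3.3) for other families of diffeomorphisms as well.

### 3.2. Adaptive time marching strategy

Let $0<\tau\le1$ and $\tau<T<T^*$. With the constant $\kappa>0$ of Lemma 4.5 below, set

$$H(t)=\tau^{-1}+\sup_{t'\le t}\|\rho(t')\|_\infty,\qquad t_0=\tau,\qquad t_n=\min\Big\{T,\ t_{n-1}+\frac{\kappa}{H(t_{n-1})}\Big\}. \tag{3.4}$$

Since $H$ is nondecreasing, the number $N$ of intervals $I_n=[t_{n-1},t_n]$ needed to reach $T$ satisfies

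$$N\le1+\kappa^{-1}\int_\tau^TH(t)\,dt. \tag{3.5}$$

We start at a positive time because $\rho^0$ is merely bounded. As in [7], consecutive networks are joined by a Kullback–Leibler penalty. With $\bar\rho_{\theta_0}:=\bar\rho$, the total loss is

$$\mathcal L_{\rm tot}=\sum_{n=1}^N\Big[\mathcal L(\theta_n;I_n)+\mathrm{KL}\big(\bar\rho_{\theta_{n-1}}(t_{n-1})\,\|\,\bar\rho_{\theta_n}(t_{n-1})\big)\Big]. \tag{3.6}$$

For a target accuracy $\varepsilon\in(0,1)$, our bounds are expressed through

$$\Lambda=2+T+H(T)+\sup_{t\le T}\int e^{|x|}\rho\,dx,\qquad Q=\tau^{-1}+\log(\Lambda/\varepsilon). \tag{3.7}$$

## 4. Theoretical analysis

Throughout, $C$ denotes large constants that depend only on $\rho^0,\mathbf v,J,\alpha$. The letter $P$ denotes quantities of the form $CQ^k$ with $k$ absolute. Both may increase from one occurrence to the next. In particular, the $P$ in the conclusion of a lemma depends on the $P$ in its hypothesis. We first prove a series of lemmas and then the main theorem.

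### 4.1. Gevrey calculus

We need cutoff functions together with exponential convergence, so we use Gevrey norms of the kind found in [18]. For a smooth function of $x$ and of parameters in a box, put

$$\|u\|_{(\sigma)}=\sum_{m\ge0}\frac{\sigma^m}{m!^2}\|D^mu\|_\infty,$$

where $D$ differentiates in all variables. We write $e^X$ for the time-one flow of a field $X$, and $[X,Y]=(\nabla Y)X-(\nabla X)Y$. The constants in this subsection are absolute.

**Lemma 4.1.** *Let $0<\sigma\le1$.*

1. *We have $\|uv\|_{(\sigma)}\le\|u\|_{(\sigma)}\|v\|_{(\sigma)}$ and $\|Du\|_{(\sigma/2)}\le C\sigma^{-1}\|u\|_{(\sigma)}$. Moreover $\|u\circ f\|_{(\sigma)}\le\|u\|_{(\sigma')}$, where $\sigma'=\sum_{m\ge1}\sigma^m\|D^mf\|_\infty/m!^2$. The same inequalities hold for the derivatives at a single point.*
2. *If $\|X_\xi\|_{(\sigma)}\le a\le\sigma/2$ for $0\le\xi\le1$, then the time-one flow $F$ of $\dot x=X_\xi(x)$ satisfies $\|F^{\pm1}-\mathrm{id}\|_{(\sigma/2)}\le a$.*
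3. *If $\Sigma=\sum_i\|w_i\|_{(\sigma)}\le\sigma/4$, then the composition $\mathrm{id}+W$ of the maps $\mathrm{id}+w_i$ satisfies $\|W\|_{(\sigma/4)}\le\Sigma$ and $\|W-\sum_iw_i\|_{(\sigma/4)}\le C\Sigma^2/\sigma$.*
4. *If $\|X\|_{(\sigma)},\|Y\|_{(\sigma)}\le a\le\sigma/C$, then*
$$\|e^{-Y}e^{-X}e^Ye^X-\mathrm{id}-[X,Y]\|_{(\sigma/64)}\le Ca^3\sigma^{-5}.$$

*Proof.* The inequalities in (1) follow respectively from the Leibniz rule, from $(m+1)^22^{-m}\le C$, and from the Faà di Bruno formula. In the last case we use $k!\,m_1!\cdots m_k!\le(m_1+\dots+m_k)!$ for $m_i\ge1$. In particular, composition with $\mathrm{id}+w$ increases the index by at most $\|w\|_{(\sigma)}$. Hence the bound in (2) is preserved by the Picard iteration, in both time directions.

In (3), the partial compositions satisfy $W_i=W_{i-1}+w_i\circ(\mathrm{id}+W_{i-1})$, which gives the first bound by induction. The second follows from
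$$w_i\circ(\mathrm{id}+W_{i-1})-w_i=\int_0^1\nabla w_i(\mathrm{id}+\xi W_{i-1})\,W_{i-1}\,d\xi .$$

For (4), let $(\hat X,\hat Y)=\frac{\sigma}{Ca}(X,Y)$ and treat $\xi\in[0,1]$ as a further parameter. By (2) and (3), $\Gamma=e^{-\xi\hat Y}e^{-\xi\hat X}e^{\xi\hat Y}e^{\xi\hat X}-\mathrm{id}$ satisfies $\|\Gamma\|_{(\sigma/8)}\le\sigma$. Thus $\|\partial_\xi^3\Gamma\|_{(\sigma/64)}\le C\sigma^{-2}$. The second-order Taylor polynomial of $\Gamma$ at $\xi=0$ is $\xi^2[\hat X,\hat Y]$. Take $\xi=Ca/\sigma$. ∎

Fix the cutoff $\zeta$ that equals $1$ on $B_1$, vanishes outside $B_2$, and equals $\big(1+\exp(\frac1{2-|x|}-\frac1{|x|-1})\big)^{-1}$ in between. Put $\zeta_R=\zeta(\cdot/R)$. It is classical that $\|\zeta\|_{(1/C)}\le2$, and direct differentiation gives

$$|\nabla\zeta|\le C\big(\min\{\zeta,1-\zeta\}+\delta\big)\log^2(2/\delta)\qquad(0<\delta<1). \tag{4.1}$$

The next lemma replaces a large prefactor by its logarithm.

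**Lemma 4.2.** *Let $n\le4$ and $B\ge1$. Suppose that $|h|\le1$ and $|\partial_i^mh|\le e^Bm!^2$ on $B_2\subset\mathbb R^n$, for all $i$ and $m$. Then $|D^mh|\le(CB)^{2n+2m}m!^2$ on $B_1$.*

*Proof.* Integrate by parts in the direction of the largest component of $k\in\mathbb Z^n$, and optimize the number of integrations. This bounds the Fourier coefficients of $\zeta h$ on $(-\pi,\pi)^n$ by
$$C\min\{1,e^{B-\sqrt{|k|}/C}\}\le Ce^{1-\sqrt{|k|}/(CB)}.$$
Multiply by $|k|^m$ and sum over $k$. ∎

### 4.2. Local regularity of KS solutions

Write $\mathcal C_r(x,t)=\overline B_r(x)\times[t-r^2,t]$.

**Lemma 4.3.** *Let $r\le1$ and $r^2<t<T^*$. Suppose that $\rho\le r^{-2}$ and $|\nabla c|\le r^{-1}$ on $\mathcal C_r(x,t)$. Then at $(x,t)$, with $C$ depending only on $V$,*

$$r^2|D_x^m\rho|+r|D_x^mb|\le C(C/r)^mm!,\qquad |\nabla\rho|\le Cr^{-1}\rho\,\big(1-\log(r^2\rho)\big). \tag{4.2}$$

*Proof.* Rescale to $r=1$ and $(x,t)=(0,0)$. The rescaled advection still satisfies the bounds in (2.1). Put
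$$U=(\rho,\nabla c),\qquad \delta=1-\max\{|x|,\sqrt{-t}\},\qquad E_m=\sup\,\delta^m\max_{|\beta|=m}|\partial_x^\beta U|.$$

We use the interior estimate $|\nabla u|\le C(\sigma^{-1}\sup|u|+\sigma\sup|(\partial_t-\Delta)u|)$ on cylinders of radius $\sigma$, and its elliptic analogue. Apply them to the derivatives of order $m-1$ of
$$(\partial_t-\Delta)\rho=-\nabla\cdot(\rho b),\qquad -\Delta\nabla c=\nabla\rho,$$
with $\sigma=a\delta/m$ and $a\le1/2$. On such a cylinder $\delta^{-m}$ increases by a factor of at most $2$. Hence
$$E_m\le\frac{Cm}{a}E_{m-1}+\frac{Ca}m\Big[E_m+\sum_{i=0}^m\binom miE_i\big(E_{m-i}+V^{m-i+1}(m-i)!\big)\Big].$$
Since $E_0\le2$, the terms containing $E_m$ are absorbed when $a$ is small. If $E_i\le2A^ii!$ for $i<m$, with $A\ge V$, it follows that $E_m\le C(a^{-1}A^{-1}+a)A^mm!$. Choosing $a$ small and then $A$ large closes the induction.

The second bound is of Souplet–Zhang type [25]. The function $u=\log(1-\log\rho)\ge0$ solves
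$$\partial_tu=\Delta u+(1-e^u)|\nabla u|^2-b\cdot\nabla u+e^{-u}\nabla\cdot b .$$
The fields $b,\nabla b,\nabla^2b$ are bounded on $\mathcal C_{1/2}$ by the first part. There $z=|\nabla u|^2$ satisfies
$$(\partial_t-\Delta)z\le\big(2(1-e^u)\nabla u-b\big)\cdot\nabla z-2e^uz^2+C(z+\sqrt z).$$
Let $0\le\varphi\le1$ be smooth, equal to $1$ at the origin and zero near the parabolic boundary of $\mathcal C_{1/2}$. At a positive maximum of $\varphi^4z$ we have $|\nabla z|\le Cz/\varphi$ and $(\partial_t-\Delta)z\ge-Cz/\varphi^2$. Dividing by $e^u\ge1$ gives $z^2\le C(z^{3/2}/\varphi+z/\varphi^2+\sqrt z)$, and so $\varphi^2z\le C$ at that point. Therefore $z(0,0)\le C$. ∎

**Lemma 4.4.** *(a) If $d=2$, every solution has finitely many aggregates.*

*(b) If the solution has finitely many aggregates and $T^*<\infty$, then $\int e^{|x|}\rho\,dx$ is bounded on $[0,T^*)$. Consequently $\Lambda\le CH(T)$.*

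*Proof.* (a) We combine a doubling argument [20] with the symmetrization of [22]. The solution is bounded for small times, and $r$ may be taken small. So we may assume $t>4r^2$.

Let $x\in E(t,r)$, and start from a point $(x,t')$ as in (2.3). At the current point write $\rho=r'^{-2}$. If its cylinder of radius $r'$ contains a point with $\rho>4r'^{-2}$, move there. The radii at least halve, and the process stops because $\rho$ is bounded up to time $t$. It ends at some $(x_1,t'')$ with $|x_1-x|\le2r$ and $t''\in[t-3r^2,t]$, where
$$\rho(x_1,t'')=r'^{-2},\qquad r'\le r,\qquad \rho\le4r'^{-2}\ \text{ on }\mathcal C_{r'}(x_1,t'').$$
By (2.5) and Lemma 4.3, $|\nabla\rho(\cdot,t'')|\le Cr'^{-3}$ on $B_{r'/4}(x_1)$. Hence $B_{3r}(x)$ has mass at least $m_0$ at time $t''$, where $m_0>0$ depends only on $M$ and $V$.

For $\varphi=\zeta_{3r}(\cdot-x)$ we have
$$\frac d{dt}\int\varphi\rho=\int(\Delta\varphi+\mathbf v\cdot\nabla\varphi)\rho-\frac1{4\pi}\iint\frac{(\nabla\varphi(z)-\nabla\varphi(z'))\cdot(z-z')}{|z-z'|^2}\rho(z)\rho(z'),$$
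which is at most $C/r^2$ in modulus. Fix a grid of $C$ equally spaced times in $[t-3r^2,t]$. For every $x\in E(t,r)$, the ball $B_{6r}(x)$ then has mass at least $m_0/2$ at some grid time. A $12r$-separated subset of $E(t,r)$ therefore has at most $2CM/m_0$ points, which proves (a).

(b) For any $T<T^*$, the sets $\{\rho(t)>J^2\}$ with $0<t\le T$ lie in a union of at most $J(1+J^2T^*)$ unit balls. Outside the doubled balls, $|b|\le C$ by (2.5). Choose a radial $\phi$ with $|\nabla\phi|\le1$, $|\Delta\phi|\le C$ and $|x|-C\le\phi\le|x|$, whose gradient vanishes on every centered sphere that meets a doubled ball. Then $\frac d{dt}\int e^\phi\rho\le C\int e^\phi\rho$, with constants independent of $T$. ∎

We call $\ell$ a *scale function* if

$$\ell(x)=\min\{1,\ \lambda'+\operatorname{dist}(x,S)\},\qquad \lambda'\ge e^{-P},\qquad 1\le\#S\le P. \tag{4.3}$$

Such a function is $1$-Lipschitz and satisfies $\int_{B_P}\ell^{-d}dx\le P$.

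**Lemma 4.5.** *Suppose that the solution has finitely many aggregates. There is $\kappa=1/C$ with the following property. Let $\bar t\in[\tau,T]$ and $\lambda=H(\bar t)^{-1/2}$, and write $t=\bar t+\kappa\lambda^2s$. Then $\bar t+3\kappa\lambda^2<T^*$, and there is a scale function $\ell\ge\lambda$ such that, for $-2\le s\le3$ and $0<\delta<1$,*

$$|D_x^m(\bar\rho,b)|\le e^P(P/\ell)^mm!,\qquad |\partial_s^m(\bar\rho,b)|\le e^PC^mm!, \tag{4.4}$$

$$|b|\le P/\ell,\qquad |\nabla\bar\rho|\le P\ell^{-1}(\bar\rho+\delta)\log(2/\delta), \tag{4.5}$$

$$\bar\rho+|b|^2+|\nabla b|+\int e^{|x|}\bar\rho\le C\Lambda,\qquad \sum_{m\le2}|D_x^m\bar\rho|\le C\Lambda^Ce^{-|x|/C}. \tag{4.6}$$

*Proof.* Note that $\bar t\ge\tau\ge\lambda^2$. By (2.4), the rescaled solution $\lambda^2\rho(\lambda x,t)$ is bounded by $C$ in $\mathcal X=L^{d-1}\cap L^\infty$ for $t\le\bar t$. We have $\|\nabla\mathcal K*f\|_\infty\le C\|f\|_{\mathcal X}$. For $|\arg z|<\pi/4$, the operators $e^{z\Delta}$ and $|z|^{1/2}\nabla e^{z\Delta}$ are uniformly bounded on $\mathcal X$.

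Hence, for small $\kappa$, the rescaled Duhamel map is a contraction on a ball of bounded holomorphic $\mathcal X$-valued functions on $\{|\arg z|<\pi/4,\ |z|<8\kappa\}$. Start it at $s=-3$. This gives existence up to $t^+=\bar t+3\kappa\lambda^2$ and beyond, with $\rho\le C\lambda^{-2}$ and $|b|\le C\lambda^{-1}$ on $[0,t^+]$. Cauchy's estimates give the second part of (4.4).

Lemma 4.3 now applies everywhere with $r=\lambda/C$. It bounds $\nabla b$ by $C\Lambda$ and the $C^3$ norm of $\rho$ by $C\Lambda^3$. The exponential moment grows by a bounded factor between $\bar t$ and $t^+$, because $|b|\le C/\lambda$. Interpolating between $L^1$ and $C^3$ on unit balls completes the proof of (4.6).

Let $r_0=\min\{1/J,\sqrt\tau\}$. Let $S$ consist of the origin and the centers of the balls covering $E(t^+,2^i\lambda)$, for all $i\ge0$ with $2^i\lambda\le r_0$. Define $\ell$ by (4.3) with $\lambda'=\lambda$. We claim that Lemma 4.3 applies at $(x,t)$ with $r=r_0\ell(x)/C$.

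If $r_0\ell(x)\le32\lambda$, this follows from the global bounds. Otherwise choose $r'=2^i\lambda$ in $(r_0\ell/16,\,r_0\ell/8]$. Then $\operatorname{dist}(x,S)\ge4r'$, so $\rho\le r'^{-2}$ on $B_{3r'}(x)\times[t^+-r'^2,t^+]$. Since $t^+-t\le r'^2/2$, the claim follows from (2.5).

Now (4.2) gives the remaining bounds. For (4.5) we use $a(1-\log a)\le(a+\delta')(1-\log\delta')$, with $a=r^2\rho$ and $\delta'=r^2\delta$. ∎

### 4.3. A comparison flow

Call a field $w(x,s)$, $0\le s\le1$, *regular* if it vanishes for $|x|\ge P$ and, for some scale function $\ell$,

$$|D_x^m\partial_s^iw|\le P^{1+m+i}(m+i)!^2\,\ell^{1-m}\qquad(m,i\ge0). \tag{4.7}$$

**Lemma 4.6.** *Let $\partial_sq+\nabla\cdot j=0$ for $-\frac14\le s\le\frac54$, with $j=0$ outside $B_{R_1}$ and $R_1\le P$. Suppose that on $B_{R_1+1}$, for a scale function $\ell$ and all $m$,*

$$\begin{gathered}q\ge e^{-P},\qquad |\nabla q|\le Pq/\ell,\qquad |j|\le P\ell q,\\ \ell^m|D_x^m(q,j)|+|\partial_s^m(q,j)|\le e^PP^mm!^2.\end{gathered} \tag{4.8}$$

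*Then $w=j/q$ is regular.*

*Proof.* Fix $(x,s)$ with $|x|\le R_1$. On a ball of radius $\ell(x)/P$ about $x$, the function $q(\cdot,s)$ varies by a factor of at most $2$. Rescale this ball and apply Lemma 4.2 to $j/(P\ell(x)q(x,s))$. This gives $|\nabla j|\le Pq$, and hence $|\partial_sq|\le Pq$.

So for $0\le s\le1$, the function $q$ varies by a bounded factor on a box about $(x,s)$ with sides $\ell/P$ in space and $1/P$ in time. Apply Lemma 4.2 on this box to $q/(Cq(x,s))$ and to $j/(P\ell(x)q(x,s))$. Forming the quotient with Lemma 4.1(1) gives (4.7). ∎

The exact KS velocity is singular where $\bar\rho$ is very small. We avoid this by leaving a small part of a wide Gaussian at rest. Let $e^{-P}\le\eta\le1/C$, and put

$$R=C\log(\Lambda/\eta),\qquad \gamma_R=R^{-d}\gamma(\cdot/R),\qquad g=\gamma_R\big(1-(1-\eta)\zeta_{R^2}\big). \tag{4.9}$$

Then $g\ge\eta\gamma_R$. Since $\gamma_R$ has mass at most $Ce^{-R^2/4}$ outside $B_{R^2}$, we also have $\|g\|_*+\int|\nabla g|^2/g\le C\eta$.

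**Lemma 4.7.** *In the setting of Lemma 4.5, let $I=[\bar t,\bar t+\kappa\lambda^2]$. There are diffeomorphisms $\Phi^*(\cdot,t)$, $t\in I$, each composed of the dilation $z\mapsto Rz$, at most $P$ time-one flows of regular fields, and the time-$s$ flow of a regular field, with the following properties. Their loss on $I$ is at most $C\Lambda^2\eta$, and their density $q$ satisfies*

$$q\ge g/2,\qquad q=g\ \text{ outside }B_{2R},\qquad \|q-\bar\rho\|_*\le C\Lambda\eta,\qquad \mathrm{KL}(\bar\rho\|q)\le C\eta. \tag{4.10}$$

*Proof.* **Step 1: the density and its loss.** Let $\bar j=\bar\rho b-\nabla\bar\rho$, and set
$$h=-\int_{\bar t}^t\bar j\cdot\nabla\zeta_R\,dt',\qquad q=g+A(\zeta_R\bar\rho+h),\qquad j=A\zeta_R\bar j .$$
Here $A$ is chosen so that $\int q(\bar t)=1$, and thus $|A-1|\le C\eta$. By construction $\partial_tq+\nabla\cdot j=0$.

On $R\le|x|\le2R$ we have $g\ge\eta R^{-d}/C$. By (4.6), a large constant in the definition of $R$ therefore ensures that

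$$|h|+|\nabla h|+|hb|+\bar\rho|\nabla\zeta_R|\le g/4. \tag{4.11}$$

This gives $q\ge g/2+A\zeta_R\bar\rho$ and the first three claims in (4.10). For the fourth, note that $q\ge A\bar\rho$ on $B_R$. Outside $B_R$ we have $\log(\bar\rho/q)\le C|x|^2$, and the moment bound in (4.6) applies.

A direct computation gives
$$j-q\,\mathcal A[q]=\nabla g-gb+A(\bar\rho\nabla\zeta_R+\nabla h-hb)+Mq\,\nabla\mathcal K*(q-\bar\rho).$$
By (4.6), (4.10) and (4.11), it follows that $\int|j/q-\mathcal A[q]|^2q\,dx\le C\Lambda^2\eta$.

**Step 2: regularity of the velocity.** Let $g_0=\min_{B_{4R^2}}g\ge e^{-P}$. By (4.1) and (4.5), on $B_{4R^2}$ we have

$$|\nabla g|\le Pg,\qquad |\nabla(\zeta_R\bar\rho)|+\zeta_R|\bar j|\le P\ell^{-1}(\zeta_R\bar\rho+g_0). \tag{4.12}$$

In the time variable $s$ the flux is $\kappa\lambda^2j$. Since $\lambda\le\ell$, the first line of (4.8) follows from (4.11) and (4.12). The second line follows from (4.4), where the mixed derivatives $\partial_s^m\nabla\bar\rho$ are obtained from the pure ones by Lemma 4.2. So the velocity is regular, and its flow carries $q(\bar t)$ to $q(t)$.

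**Step 3: transport from the Gaussian.** We use a stochastic interpolant [1]. Let $A_0=1-\int g$. Let $Z_0,Z_1$ be independent, with densities
$$f=A\zeta_R\bar\rho(\bar t)/A_0,\qquad \psi=(1-\eta)\zeta_{R^2}\gamma_R/A_0 .$$
For $-\frac14\le\vartheta\le\frac54$, let $u_\vartheta$ be the density of $Z_\vartheta=(1-\vartheta)Z_0+\vartheta Z_1$. Put
$$q_\vartheta=g+A_0u_\vartheta,\qquad j_\vartheta=A_0u_\vartheta\,\mathbb E[Z_1-Z_0\mid Z_\vartheta=x].$$
This pair solves the continuity equation, with $q_0=q(\bar t)$ and $q_1=\gamma_R$. The flux is supported in $B_{3R^2}$ and satisfies $|j_\vartheta|\le4R^2q_\vartheta$.

Let $\ell_\vartheta=\ell+|\vartheta|$. We claim that on $B_{4R^2}$,
$$|D_{x,\vartheta}^m(u_\vartheta,j_\vartheta)|\le e^P(P/\ell_\vartheta)^mm!^2,\qquad |\nabla u_\vartheta|\le P\ell_\vartheta^{-1}(u_\vartheta+g_0).$$
We use the two formulas
$$u_\vartheta(x)=|1-\vartheta|^{-d}\int f(z_0)\psi(z_1)\,dz_1=|\vartheta|^{-d}\int f(z_0)\psi(z_1)\,dz_0,$$
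in which $x=(1-\vartheta)z_0+\vartheta z_1$ determines the other variable. The flux has the same formulas with the extra factor $A_0(z_1-z_0)$.

If $|\vartheta|\le\ell(x)/(24R^2)$, use the first formula. Then $|z_0-x|\le\ell(x)/2$ for $z_1\in\operatorname{supp}\psi$, and the $m$-th derivatives of $z_0$ are at most $R^2C^mm!$. The claim follows from (4.4), (4.12) and Lemma 4.1(1).

Otherwise $|\vartheta|\ge\ell_\vartheta/P$, and we use the second formula. When $z_0$ and $z_1$ lie in the two supports, the $m$-th derivatives of $z_1=z_0+(x-z_0)/\vartheta$ are at most $R^2(C/|\vartheta|)^mm!$. Also $|\nabla\psi|\le P(\psi+|\vartheta|^dg_0)$ by (4.1). The claim follows again.

Finally, split $[0,1]$ into $[0,2^{-i_0}]$, where $\lambda/2<2^{-i_0}\le\lambda$, and the $i_0\le P$ remaining dyadic intervals. Rescale a piece of length $\Delta$ to unit length. On this piece, enlarged by a quarter on each side, we have $\ell+\Delta\le C\ell_\vartheta$. Hence (4.8) holds with the scale function $\min\{1,\ell+\Delta\}$. The resulting regular flows, run backward, carry $\gamma_R$ to $q(\bar t)$. ∎

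### 4.4. From regular flows to coupling layers

Call a diffeomorphism $F$, depending on $s\in[0,1]$, a *local map* if it has the following form in some coordinates $(x-x_0)/r$ with $|x_0|\le P$ and $e^{-P}\le r\le1$. It is the identity outside $B_3$, and
$$\|F^{\pm1}-\mathrm{id}\|_{(\sigma)}\le\sigma^{30}\quad\text{for some }\sigma\in[1/P,\sigma_0].$$
Here $\sigma_0>0$ is a small constant depending only on $\alpha$.

**Lemma 4.8.** *The time-$s$ flow of a regular field is a composition of at most $P$ local maps.*

*Proof.* Cover the support of $w$ by balls $B_{r_k}(x_k)$, $k\le n_0$, with $r_k=\ell(x_k)/100$. By Vitali's lemma we may take $n_0\le C\int_{B_P}\ell^{-d}\le P$. Put
$$\Theta_k=1-\prod_{k'\le k}\big(1-\zeta_{r_{k'}}(\cdot-x_{k'})\big).$$
Then $\Theta_0=0$ and $\Theta_{n_0}w=w$, and $\Theta_k-\Theta_{k-1}$ is supported in $B_{2r_k}(x_k)$.

The time-$s$ flow of $w$ is the composition over $i=1,\dots,n$ of the time-one flows in $\xi$ of
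$$W_i(x,\xi;s)=\frac sn\,w\Big(x,\frac{(i-1+\xi)s}n\Big).$$
Fix $i$, let $Y_k$ be the time-one flow of $\Theta_kW_i$, and let $F_k=Y_{k-1}^{-1}\circ Y_k$. Then $Y_{n_0}=F_1\circ\dots\circ F_{n_0}$.

Use the coordinates $(x-x_k)/r_k$. On $B_{20}$, both $\ell$ and the radii of all cutoffs that meet this ball are comparable to $r_k$. Each factor in the product defining $\Theta_k$ thus has norm at most $1+C\sigma$ there. By (4.7), the fields $\zeta_{10}\Theta_{k-1}W_i$ and $\zeta_{10}\Theta_kW_i$ have $\|\cdot\|_{(\sigma)}\le P/n$, where $\sigma=1/P$ and $P$ do not depend on $n$.

For large $n$, trajectories move by less than $1$ while in $B_{10}$. So $F_k$ is the identity outside $B_3$, and inside $B_3$ it is unaffected by the factor $\zeta_{10}$. Lemma 4.1(2)–(3) gives $\|F_k^{\pm1}-\mathrm{id}\|_{(\sigma/8)}\le2P/n$. It remains to take $n=\lceil 2P(8/\sigma)^{30}\rceil$. ∎

Call a field *elementary* if it has one of the forms
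$$a(x',s)\,\partial_y,\qquad a(x',s)\,y\,\partial_y,\qquad f(y)\,\partial_i,\qquad f(y)\,x_i\,\partial_i\qquad(i<d).$$
Its time-one flow is an affine coupling layer. Such a layer acts on an entire slab or cylinder, but suitable products act locally.

**Lemma 4.9.** *Let $F$ be a local map and let $e^{-P}\le\delta<1$. In its local coordinates there is a composition $G$ of at most $P$ flows of elementary fields such that $G=\mathrm{id}$ outside $[-4,4]^d$ and $\|G-F^{-1}\|_{C^2}\le\delta$. The coefficients $a,f$ vanish when one of their spatial arguments exceeds $4$ in modulus, and they satisfy $\|\cdot\|_{(1/P)}\le\sigma_0$.*

*Proof.* All constants $C$ in this proof are absolute. For $a=a(x',s)$ and $f=f(y)$ we have

$$\begin{aligned}af\,\partial_i&=[a\partial_y,\ yf\partial_i]-[ay\partial_y,\ f\partial_i],\\ af\,\partial_y&=[f\partial_1,\ x_1a\partial_y]-[fx_1\partial_1,\ a\partial_y].\end{aligned} \tag{4.13}$$

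All fields on the right are elementary.

*One step.* Suppose that $u$ is supported in $[-r,r]^d$ with $r+2\sigma\le4$, and that $\|u\|_{(\sigma)}\le\nu\le\sigma^{30}$. Expand $u$ in a real Fourier series in $y$ of period $4\pi$. Multiply the series by a cutoff that equals $1$ on $[-r,r]$, vanishes for $|y|\ge r+\sigma$, and has $\|\cdot\|_{(\sigma/C)}\le2$. This writes each component of $u$ as a sum of products $a(x',s)f(y)$, with two products for each frequency $k$.

Integrate by parts $p$ times in $y$, use $(m+p)!\le2^{m+p}m!\,p!$, and optimize over $p$. This gives $\|a\|_{(\sigma/8)}\le C\nu e^{-\sqrt{k\sigma}/C}$. On the other hand, $\|f\|_{(\sigma')}\le2e^{2\sqrt{k\sigma'}}$ for $\sigma'\le\sigma/C$. So for $\sigma'$ a sufficiently small fixed multiple of $\sigma$,
$$\|a\|_{(\sigma')}\|f\|_{(\sigma')}\le C\nu e^{-\sqrt{k\sigma}/C}.$$

Discard the frequencies $k>C\sigma^{-1}\log^2(1/\nu)$, at a cost of at most $\nu^2$ in norm. By (4.13), what remains of $-u$ is a sum of at most $C\sigma^{-1}\log^2(1/\nu)$ brackets $[X_p,Y_p]$. Multiply $X_p$ and $Y_p$ by reciprocal constants so that their coefficients have the same norm $\beta_p$. Then
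$$\beta_p\le C\sqrt\nu,\qquad \sum_p\beta_p^2\le C\nu/\sigma .$$

The commutator $G_p=e^{-Y_p}e^{-X_p}e^{Y_p}e^{X_p}$ fixes every point outside $[-r-2\sigma,r+2\sigma]^d$. Indeed, along the path of such a point either $|y|$ or some $|x_i|$ stays above $r+\sigma$. One of the two fields therefore vanishes along the path, and the two flows of the other field cancel.

To estimate $G_p$ inside the cube, we may cut off the linear factors $y$ and $x_i$ outside $[-6,6]^d$ and apply Lemma 4.1(4). It shows that $G_p-\mathrm{id}$ has norm at most $C\beta_p^2/\sigma$ and differs from $[X_p,Y_p]$ by at most $C\beta_p^3\sigma^{-5}$. Let $G'$ be the composition of the $G_p$, and write $(\mathrm{id}+u)\circ G'=\mathrm{id}+u'$. By Lemma 4.1(3), for an absolute $C_0\ge2$ and small $\sigma_0$,
$$\|u'\|_{(\sigma/C_0)}\le\nu^2+C\nu^{3/2}\sigma^{-6}+C\nu^2\sigma^{-5}\le\nu^{5/4}.$$

*Iteration.* Start from $u=F-\mathrm{id}$, with $r=3$ and $\nu=\sigma^{30}$. Each step replaces $(r,\sigma,\nu)$ by $(r+2\sigma,\sigma/C_0,\nu^{5/4})$. The hypotheses persist if $\sigma_0\le C_0^{-4}$.

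Stop as soon as $\nu\le(\delta/C)^2$. This takes $O(\log\log(C/\delta))$ steps, so $\sigma$ decreases only by an absolute power of $\log(C/\delta)$. Hence at most $P$ layers are used. Their composition $G$ satisfies $\|F\circ G-\mathrm{id}\|_{C^2}\le C\nu\sigma^{-2}\le\sqrt\nu$. Composing with $F^{-1}$, whose derivatives of orders $1$ to $3$ are bounded, finishes the proof. ∎

The conditioners must be approximated on the whole space, because the layers also act on the tails of the density.

**Lemma 4.10.** *Let $h(z,s)$ be defined on $\mathbb R^n\times[0,1]$ with $n\le2$. Suppose that $h=0$ for $z\notin[-4,4]^n$ and that $\|h\|_{(1/P)}\le1$. For $e^{-P}\le\delta<1$ there is a Swish network $\hat h$ with two hidden layers and at most $P$ parameters, each of modulus at most $e^P$, such that $\|h-\hat h\|_{C^2(\mathbb R^n\times[0,1])}\le\delta$.*

*Proof.* We have $\operatorname{sw}(z)=\frac z2+\frac z2\tanh\frac z2$, so $s=\operatorname{sw}(s)-\operatorname{sw}(-s)$. The function $\omega(z)=\operatorname{sw}(z+1)-\operatorname{sw}(z-1)-1$ is odd and analytic, and it is bounded together with each of its derivatives. It is positive for $z>0$, tends to $1$ at $+\infty$, and has $\omega'(0)>0$.

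For small $z_0$, therefore, $\omega$ is an analytic diffeomorphism on $[-2z_0,2z_0]$ and $|\omega(z)|>\omega(z_0)$ for $|z|>z_0$. Dilate $z$ so that $h$ is supported in $[-z_0,z_0]^n$. Then
$$h(z,s)=\tilde h(\omega(z_1),\dots,\omega(z_n),s)$$
everywhere, with $\|\tilde h\|_{(1/P)}\le1$. The first hidden layer computes the arguments of $\tilde h$ exactly, and they range over a fixed box.

Apply Lemma 4.1(1) to the composition of $\tilde h$ with cosines. It shows that the Chebyshev coefficients of $\tilde h$ on this box are at most $Ce^{-\sqrt{|k|}/P}$. Thus a polynomial of total degree $D\le P$, with coefficients at most $e^P$, approximates $\tilde h$ within $\delta/C$ in $C^2$.

Following [19], write each monomial as
$$\xi^\beta=\frac{\partial_w^\beta\operatorname{sw}(w\cdot\xi+b_0)|_{w=0}}{\operatorname{sw}^{(|\beta|)}(b_0)}.$$
Take $b_0=-C(D+1)$. At this point the first term of $\operatorname{sw}(z)=z\sum_{k\ge1}(-1)^{k-1}e^{kz}$ dominates all derivatives of order at most $D$. The denominators are therefore at least $e^{-P}$ in modulus. Replace $\partial_w^\beta$ by difference quotients with a sufficiently small step $e^{-P}$. This gives a second hidden layer with $(D+1)^{n+1}$ neurons and the required accuracy. ∎

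**Lemma 4.11.** *Let $B\ge2$, $\delta\le1$ and $|I|\le1$. Let $T_i,\hat T_i$, $i\le n$, be orientation-preserving diffeomorphisms depending on $t\in I$, each of which changes $1+|x|$ by a factor in $[B^{-1},B]$. Suppose that $B(1+|x|)$ bounds*

- *the inverse Jacobian matrices of $T_i$ and $\hat T_i$;*
- *the $(x,t)$-derivatives of $T_i$ of orders $1$ to $3$;*
- *the $(x,t)$-derivatives of $(T_i-\hat T_i)/\delta$ of orders $0$ to $2$.*

*Let $p,\hat p$ and $\mathcal L,\hat{\mathcal L}$ be the densities and losses of $\Psi=T_n\circ\dots\circ T_1$ and $\hat\Psi=\hat T_n\circ\dots\circ\hat T_1$. Then, with $W=(B^n(1+|x|))^{Cn}$,*
$$|\log(p/\hat p)|\le\delta W,\qquad \|W(p+\hat p)\|_*\le B^{Cn^2},\qquad \|p-\hat p\|_*+|\mathcal L-\hat{\mathcal L}|\le\delta B^{Cn^2}.$$

*Proof.* All intermediate points lie in the ball of radius $B^n(1+|x|)$. On this ball the listed quantities are at most $K=2B^{n+1}(1+|x|)$. By the chain rule and induction, the first two derivatives of the $i$-th partial compositions are at most $(CK)^{Ci}$, and their differences are at most $\delta(CK)^{Ci}$. The inverse Jacobians are at most $K^i$.

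By (3.2), the velocities and the scores are therefore bounded by $W$, and $\log p$, $\nabla\log p$ and the velocity change by at most $\delta W$. In particular $|p-\hat p|\le\delta W(p+\hat p)$. Since $1+|x|\le B^n(1+|\Psi|)$, and likewise for $\hat\Psi$, Gaussian moments give $\|W^3(p+\hat p)\|_*\le B^{Cn^2}$. Finally, the nonlocal term in (3.3) is bounded by $C\|p\|_*$ and changes by at most $C\|p-\hat p\|_*$. Inserting these bounds in (3.3) proves the lemma. ∎

### 4.5. The size of the networks

The preceding lemmas combine to give the main theorem.

**Theorem 4.12.** *Assume (2.1). Let $d=2$, or let $d=3$ and suppose that the solution has finitely many aggregates. There are an absolute constant $k$ and a constant $C$, independent of $\tau$, $T$ and $\varepsilon$, with the following property.*

*Let $0<\tau\le1$, $\tau<T<T^*$ and $0<\varepsilon<1$, and let $Q$ be given by (3.7). On the intervals (3.4) there are KRnets $\theta_1,\dots,\theta_N$, each with at most $CQ^k$ parameters of modulus at most $\exp(CQ^k)$, such that*

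$$\mathcal L_{\rm tot}\le\varepsilon,\qquad \max_n\ \sup_{t\in I_n}\|\bar\rho_{\theta_n}(t)-\bar\rho(t)\|_*\le\varepsilon. \tag{4.14}$$

*If $T^*<\infty$, then $Q$ may be replaced by $\tau^{-1}+\log(2H(T)/\varepsilon)$.*

*Proof.* By Lemma 4.4(a), the solution has finitely many aggregates in both cases. Let $\eta=(\varepsilon/(C\Lambda))^6$. We use the same $\eta$, $R$, $g$ and the same bounds $P$ on every interval.

Take $\bar t=t_{n-1}$ in Lemma 4.7. By Lemma 4.8, $\Psi^*=(\Phi^*)^{-1}$ is a composition of at most $P$ inverses of local maps, followed by $x\mapsto x/R$. This last map is exactly a product of $C\log R$ layers with constant conditioners. We make two successive replacements.

*First replacement.* Replace each inverse local map by the map $G$ of Lemma 4.9, with accuracy $\delta_1$. Return to the original variables. Lemma 4.11 applies with at most $P$ factors and $B\le e^P$, and these bounds do not depend on $\delta_1$. Both compositions equal $x/R$ outside a ball of radius $P$. So a choice $\delta_1=e^{-P}$ changes the loss by at most $\eta$, and gives a density $\tilde q$ with $|\log(\tilde q/q)|\le\eta$ everywhere. The new map has $L\le P$ affine coupling layers.

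*Second replacement.* For small $\sigma_0$, each of these layers has scale factors in $[1-\alpha/2,1+\alpha/2]$ and shifts bounded by $P$. It thus has the form (3.1) with $e^\beta\le P$. For the layers that come from Lemma 4.9, $\mathbf s$ and $\mathbf t$ are analytic functions of the small coefficient $a$ or $f$, and they vanish where it does. By Lemma 4.1(1), they satisfy the hypotheses of Lemma 4.10 in the local coordinates and the time $s$.

Replace them by Swish networks with accuracy $\delta_2$, absorbing the changes of variables into the first weights. Lemma 4.11 applies with $L$ factors and $B\le e^P$, independently of $\delta_2$. A choice $\delta_2=e^{-P}$ therefore gives a KRnet of the stated size with
$$\mathcal L(\theta_n;I_n)\le C\Lambda^2\eta,\qquad \|\bar\rho_{\theta_n}-\bar\rho\|_*\le C\Lambda\eta,\qquad |\log(\bar\rho_{\theta_n}/q)|\le\omega:=\eta+\delta_2W .$$
We can also arrange that $\int\omega p\le2\eta$ when $p$ is $\bar\rho$ or any of the network densities. This follows from the moment bounds in (4.6) and Lemma 4.11.

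*The penalties.* The first penalty is at most $\mathrm{KL}(\bar\rho\|q)+\int\omega\bar\rho\le C\eta$. At a later junction, let $p,p'$ be the old and new network densities, and let $q,q'$ be their comparison densities. By (4.10), $\|\log(q/q')\|_\infty\le C\log(\Lambda/\eta)$. Since $\int q'\log(q/q')\le0$,
$$\mathrm{KL}(p\|p')\le2\int\omega p+\int(p-q')\log\frac q{q'}\le C\Lambda\eta\log(\Lambda/\eta).$$
By (3.5), $N\le C\Lambda^2$. Summing over the intervals gives (4.14). The last assertion follows from Lemma 4.4(b). ∎

**Corollary 4.13.** *In Theorem 4.12, let $T^*<\infty$, fix $\tau$, and let $T\uparrow T^*$.*

1. *If $\|\rho(t)\|_\infty\le C/(T^*-t)$, the total size of all the networks is $O\big(\log^{k+1}\frac1{\varepsilon(T^*-T)}\big)$.*
2. *If $\|\rho(t)\|_\infty\le(T^*-t)^{-1-o(1)}$, the total size is at most $(T^*-T)^{-o(1)}\log^k(2/\varepsilon)$.*

*Proof.* Multiply the size of one network by the bound (3.5). ∎

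The first case is type I blow-up, which occurs for $d=3$ [24]. The second is the regime of the stable planar collapse, whose core has radius of order $\sqrt{T^*-t}\,e^{-\sqrt{|\log(T^*-t)|/2}}$ [3, 21].

## 5. Lower bounds

The bound on the total size has two factors, the size of one network and the number of intervals. We show that neither can be replaced by a constant.

### 5.1. Dependence on the peak density

Each layer (3.1) has Jacobian determinant at most $(1+\alpha)^{d-1}$. Hence $\bar\rho_\theta\le(2\pi)^{-d/2}(1+\alpha)^{(d-1)L}$. A KRnet with $\|\bar\rho_\theta(t)-\bar\rho(t)\|_\infty\le1$ must therefore have depth
$$L\ge\frac{\log\|\rho(t)\|_\infty}{(d-1)\log(1+\alpha)}-C .$$
So the dependence on the peak in Theorem 4.12 is optimal up to the power of the logarithm.

### 5.2. Dependence on the evolution time

Let $d=2$ and $x^\perp=(-x_2,x_1)$. For a probability density $p$, put
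$$\mathcal W[p]=\iint\frac{(\mathbf v(x)-\mathbf v(z))\cdot(x-z)^\perp}{|x-z|^2}\,p(x)p(z)\,dx\,dz .$$
This is the mean rate at which $\mathbf v$ turns two particles around each other. Such averages are familiar in the study of area-preserving maps [9].

**Theorem 5.1.** *Let $d=2$ and $M>0$, and let $\mathbf v$ be Lipschitz but not necessarily bounded. Every KRnet of depth $L$, of any width, satisfies on every compact interval $I$*
$$\Big|\int_I\mathcal W[\bar\rho_\theta]\,dt\Big|\le2\pi L+4\Big(\pi\,\mathcal L(\theta;I)\int_I\|\bar\rho_\theta\|_\infty\,dt\Big)^{1/2}.$$

*Proof.* Fix two labels $z\ne z'$ and follow the difference of their images through the inverse layers. Each inverse layer preserves one component of this vector. If that component is zero, the other is multiplied by a positive number. So the vectors before and after a layer never point in opposite directions.

The angle between them is thus a continuous function of $t$ with values in $(-\pi,\pi)$. Summing over the layers, a continuous argument of $\Phi_\theta(z,t)-\Phi_\theta(z',t)$ changes by at most $2\pi L$ between the endpoints of $I$.

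Now average over independent Gaussian labels, and write $p=\bar\rho_\theta$. The density $p$ has Gaussian decay, and $v_\theta$ and $\nabla\log p$ grow at most polynomially. Fubini's theorem and symmetrization give
$$2\pi L\ge\Big|\int_I\iint\frac{(v_\theta(x)-v_\theta(z))\cdot(x-z)^\perp}{|x-z|^2}\,p(x)p(z)\Big|=4\pi\Big|\int_I\int p\,v_\theta\cdot(\nabla\mathcal K*p)^\perp\Big| .$$

Insert $v_\theta=\mathbf v-\nabla\log p-M\nabla\mathcal K*p+\mathbf e$, where $\mathbf e$ is the residual in (3.3). The advection term gives $\int_I\mathcal W[p]$. The diffusion term integrates to zero because $(\nabla\mathcal K*p)^\perp$ is divergence free, and the chemotactic term vanishes pointwise. For the residual, use $|\nabla\mathcal K*p|\le(\|p\|_\infty/\pi)^{1/2}$ and the Cauchy–Schwarz inequality. ∎

For example, the rotation $\mathbf v=Ax^\perp$ has $\mathcal W[p]=A$ for every $p$. With the bound on $\bar\rho_\theta$ from Section 5.1, every KRnet of depth $L$ then has
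$$\mathcal L(\theta;I)\ge\frac{(|A||I|-2\pi L)_+^2}{8(1+\alpha)^L\,|I|}.$$
The next example satisfies the assumptions of Theorem 4.12.

**Corollary 5.2.** *For $d=2$ and every $M>0$, there are data satisfying (2.1), with a stationary solution of mass $M$, and constants $\varepsilon_0,C>0$ with the following property. Take any partition of $[1,T]$ and any KRnets on its intervals, of depths $L_n$, that satisfy (4.14) with $\varepsilon=\varepsilon_0$. Then $\sum_nL_n\ge T/C-C$.*

*Proof.* Let $\phi=\sqrt{1+|x|^2}$, and let $\rho$ be the multiple of $e^{-2\phi}$ with mass $M$. Put
$$\mathbf v=\nabla\log\rho+\nabla\mathcal K*\rho+(\nabla\phi)^\perp .$$
Cauchy's estimates in a complex strip give (2.1). Since $\mathcal A[\bar\rho]=(\nabla\phi)^\perp$, the density $\rho$ is stationary.

The first two terms of $\mathbf v$ contribute nothing to $\mathcal W[\bar\rho]$, by the cancellations in the preceding proof. The third gives $\mathcal W[\bar\rho]=w_0>0$, because $\phi$ is strictly convex. Moreover
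$$|\mathcal W[p]-\mathcal W[\bar\rho]|\le2\|\nabla\mathbf v\|_\infty\|p-\bar\rho\|_1 ,$$
so $\mathcal W[\bar\rho_{\theta_n}]\ge w_0/2$ when $\varepsilon_0$ is small. Sum Theorem 5.1 over the intervals and use the Cauchy–Schwarz inequality. This yields $\frac{w_0}2(T-1)\le2\pi\sum_nL_n+C\sqrt T$, which proves the claim. ∎

For this solution Theorem 4.12 uses $O(T)$ networks of size $O(\log^kT)$. Corollary 5.2 shows that networks of that size need at least of order $T/\log^kT$ intervals. The obstruction comes from advection, so it does not account for the failure of a single network that [7] reports for $\mathbf v=0$.

## 6. Conclusion

Under the assumptions (2.1) and after an initial layer, a time-dependent KRnet can follow a collapsing KS solution over one adaptive interval with a size polylogarithmic in the peak density and the accuracy. This holds for every planar blow-up solution, and for three-dimensional ones with finitely many aggregates. The depth must grow with the logarithm of the peak. In the plane, a winding obstruction shows that for some flows no increase of width can replace time marching.

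The exponent $k$ from our proof is large, and we have not optimized it. We have not shown that gradient-based training finds these networks, nor analyzed the Monte Carlo version of the loss. It also remains open whether the total size can be made polylogarithmic for planar blow-up, and what size is needed for concentration on curves or surfaces in three dimensions.

## References

[1] M. S. Albergo and E. Vanden-Eijnden, *Building normalizing flows with stochastic interpolants*, ICLR, 2023.

[2] E. Andersén and L. Lempert, *On the group of holomorphic automorphisms of $\mathbb C^n$*, Invent. Math., 110 (1992).

[3] C. Collot, T. Ghoul, N. Masmoudi, and V. T. Nguyen, *Refined description and stability for singular solutions of the 2D Keller–Segel system*, Comm. Pure Appl. Math., 75 (2022).

[4] C. Collot, T. Ghoul, N. Masmoudi, and V. T. Nguyen, *Collapsing-ring blowup solutions for the Keller–Segel system in three dimensions and higher*, J. Funct. Anal., 285 (2023).

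[5] C. M. Dawson and M. A. Nielsen, *The Solovay–Kitaev algorithm*, Quantum Inf. Comput., 6 (2006).

[6] F. Draxler, S. Wahl, C. Schnörr, and U. Köthe, *On the universality of volume-preserving and coupling-based normalizing flows*, ICML, 2024.

[7] Y. Feng, M. K. Ng, and Z. Zhang, *A DeepLagrangian method for learning and generating aggregation patterns in multi-dimensional Keller-Segel chemotaxis systems*, arXiv:2510.14297.

[8] F. Filbet, *A finite volume scheme for the Patlak–Keller–Segel chemotaxis model*, Numer. Math., 104 (2006).

[9] J.-M. Gambaudo and É. Ghys, *Enlacements asymptotiques*, Topology, 36 (1997).

[10] M. Hoffmann and J. Giesselmann, *A posteriori existence for the Keller-Segel model via a finite volume–finite element scheme*, arXiv:2509.17710.

[11] I. Ishikawa, T. Teshima, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama, *Universal approximation property of invertible neural networks*, arXiv:2204.07415.

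[12] S. Kaliman and F. Kutzschebauch, *Criteria for the density property of complex manifolds*, Invent. Math., 172 (2008).

[13] E. F. Keller and L. A. Segel, *Initiation of slime mold aggregation viewed as an instability*, J. Theoret. Biol., 26 (1970).

[14] F. Koehler, V. Mehta, and A. Risteski, *Representational aspects of depth and conditioning in normalizing flows*, ICML, 2021.

[15] H. Lee, C. Pabbaraju, A. Sevekari, and A. Risteski, *Universal approximation for log-concave distributions using well-conditioned normalizing flows*, arXiv:2107.02951.

[16] Q. Li and H. Liu, *Variational neural transport for aggregation-diffusion equations*, arXiv:2610.12745.

[17] C. Marcati, J. A. A. Opschoor, P. C. Petersen, and C. Schwab, *Exponential ReLU neural network approximation rates for point and edge singularities*, Found. Comput. Math., 23 (2023).

[18] J.-P. Marco and D. Sauzin, *Stability and instability for Gevrey quasi-convex near-integrable Hamiltonian systems*, Publ. Math. IHÉS, 96 (2002).

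[19] H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput., 8 (1996).

[20] P. Poláčik, P. Quittner, and P. Souplet, *Singularity and decay estimates in superlinear problems via Liouville-type theorems, I*, Duke Math. J., 139 (2007).

[21] P. Raphaël and R. Schweyer, *On the stability of critical chemotactic aggregation*, Math. Ann., 359 (2014).

[22] T. Senba and T. Suzuki, *Chemotactic collapse in a parabolic-elliptic system of mathematical biology*, Adv. Differential Equations, 6 (2001).

[23] Z. Shen and Z. Wang, *Entropy-dissipation informed neural network for McKean-Vlasov type PDEs*, arXiv:2303.11205.

[24] P. Souplet and M. Winkler, *Blow-up profiles for the parabolic-elliptic Keller–Segel system in dimensions $n\ge3$*, Comm. Math. Phys., 367 (2019).

[25] P. Souplet and Q. S. Zhang, *Sharp gradient estimate and Yau's Liouville theorem for the heat equation on noncompact manifolds*, Bull. London Math. Soc., 38 (2006).

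[26] K. Tang, X. Wan, and Q. Liao, *Deep density estimation via invertible block-triangular mapping*, Theor. Appl. Mech. Lett., 10 (2020).

[27] J. Zech and Y. Marzouk, *Sparse approximation of triangular transports. Part I: the finite dimensional case*, arXiv:2006.06994.
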